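\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,parskip,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\VarStar}{\mathrm{Var}^{\star}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Instance-Dependent Regret\\
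for CMDPs with Step-Wise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning in episodic constrained Markov decision processes
whose safety constraint must hold at every step. Zuo, Stradi, Xue, and Vakili
(2026) proved that their algorithm SVAE has regret
$\widetilde{\mathcal O}(\sqrt{SAH\min\{\Var_\Sigma,K\VarStar\}}
+S\sqrt{AH^3\min\{K,\cC\}}+S^2AH^2)$ with high probability, where
$\Var_\Sigma$ and $\VarStar$ measure variance inside the safe subgraph and
$\cC$ measures how hard that subgraph is to identify. We give a short,
self-contained proof of this theorem for the same algorithm and under the same
assumptions. Two changes account for the simplification. First, we track the
expected number of plays of each unsafe action. This number obeys the
recursion that defines $\cC$, so a direct induction replaces witness trees and
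importance-weighted martingales. Second, we compare the optimistic values with
a single reference that drops to zero after the first unsafe action. One
residual bound and one elementary variance inequality then cover the whole
episode.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Constrained Markov decision processes (CMDPs) describe an agent that collects
reward while keeping a cost under control \citep{altman1999}. Under
\emph{step-wise} constraints, the mean cost of every single decision must stay
below a threshold \citep{xiong2023,shi2023,wei2024}. An action can then be
unsafe for two reasons. It may cost too much, or it may lead to a state where
every action is unsafe. The remaining actions form the safe subgraph, which
the learner does not know.

Without constraints, regret can be made to scale with the variance of the
instance \citep{zanette2019,zhou2023}. \citet{zuo2026} extended this guarantee
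to step-wise constraints with Safe Variance-Adaptive Exploration (SVAE). Their
main theorem bounds its regret by a variance term that involves only the safe
subgraph, a term for identifying that subgraph, and a lower-order term.

Their proof follows the realized trajectories. To count unsafe plays, it
expands each unsafe action into a tree of witnesses and analyzes an
importance-weighted martingale on that tree. To sum the estimation errors, it
cuts each episode at the first unsafe action and treats the two parts with
separate residual bounds, variance lemmas, and applications of Freedman's
inequality. This raises two questions:
\begin{quote}
\begin{center}
\emph{(i) Can the cost of safety identification be read directly from its
recursive definition?\\
(ii) Can one argument handle the steps before and after the first unsafe
action?}
\end{center}
\end{quote}
We answer both affirmatively. We pass from visit counts to occupancy
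probabilities once, at the start. The rest of the proof is a deterministic
calculation with expectations under the executed policies.

We make the following contributions.
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Safety identification by induction}
Probability that flows through an unsafe action reaches its dead-end successor
in an exact proportion. Lemma~\ref{lem:ident} turns this into a bound on
expected unsafe plays by a two-case induction.

\item \textbf{One reference process}
We subtract the optimal safe value from the optimistic value until an unsafe
action has been taken, and subtract nothing afterwards. The difference is a
bounded nonnegative process with small downward drift, and
Lemma~\ref{lem:two} bounds its variance over the whole episode.

\item \textbf{The full regret bound}
Theorem~\ref{thm:regret} recovers Theorem~2 of \citet{zuo2026}. Its proof
imports only standard concentration inequalities for independent samples.
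Their violation bounds and lower bounds are separate results that we do not
revisit.
\end{itemize}

\subsection{Related Work}

\paragraph{Safe reinforcement learning}
\citet{xiong2023} and \citet{wei2024} control step-wise violation without a
known safe policy, and \citet{shi2023} work with safe subgraphs. The model,
complexity measures, algorithm, and theorem below are due to \citet{zuo2026},
whose proof is the only earlier one we know. We keep three of its ideas: the
induction showing that safe actions remain candidates, the role of the first
unsafe action, and the completion of a policy to a safe one.

\paragraph{Variance-dependent regret}
\citet{azar2017} used the law of total variance to obtain minimax regret. Our
Lemma~\ref{lem:square} is the in-expectation form of the telescoping of
squares used by \citet{zhang2021}, \citet{zhou2023}, and \citet{zuo2026}.
Proving optimism by comparing the standard deviations of two value functions
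follows \citet{zanette2019} and \citet{menard2021}. Comparing two means through
the Hellinger distance is also known; see \citet[Lemma~1]{wang2024}.

\paragraph{Analyses with expected counts}
The comparison of visit counts with sums of occupancy probabilities comes from
\citet{dann2017}, and we use a clipped form like that of \citet{jonsson2020}.
\citet{lee2025} point out that separating variances from counts avoids
repeated passages between expected and sampled trajectories. What is new here
is the induction for unsafe actions and the use of a single reference process,
which let these tools handle an unknown safe subgraph.

\section{Problem Formulation}
\label{sec:formulation}

Sections~\ref{sec:formulation}--\ref{sec:algorithm} restate the setting of
\citet{zuo2026} in compact notation.

\paragraph{Episodic CMDP}
There are $S$ states $\cS$, $A$ actions $\cA$, a horizon $H$, a fixed initial
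state $s_1$, and a known threshold $\tau\in[0,1]$. To \emph{play} the triple
$x=(s,a,h)\in\cS\times\cA\times[H]$ is to take action $a$ in state $s$ at step
$h$. Whenever $x$ is given, $s,a,h$ denote its components. Each play of $x$
yields a fresh draw, from an unknown law, of a reward, a cost, and a next
state. The reward lies in $[0,1]$ and has mean $r(x)$ and standard deviation
$\sigma_R(x)$. The cost lies in $[0,1]$ and has mean $c(x)$. The next state is
independent of each of them and has law $P_x$.

A policy $\pi$ is a sequence of maps $\pi_h:\cS\to\cA$. We write
$x_h=(s_h,a_h,h)$ for its trajectory from $s_1$, $\E^\pi$ for the
corresponding expectation, and $V_h^\pi(s)$ for its expected reward from state
$s$ at step $h$ onward, with $V^\pi_{H+1}=0$. For a distribution $p$ and a
function $f$ on $\cS$, let $pf$, $\Var(p,f)$, and $\sigma(p,f)$ be the mean,
variance, and standard deviation of $f$ under $p$. Note that
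$\sigma(p,\cdot)$ obeys the triangle inequality.

\paragraph{Safe subgraph}
Starting from $\cV_{\safe,H+1}:=\cS$, define backward in $h$
\[
\cA_{\safe,h}(s):=\{a: c(s,a,h)\le\tau,\
\supp P_{(s,a,h)}\subseteq\cV_{\safe,h+1}\},
\qquad
\cV_{\safe,h}:=\{s:\cA_{\safe,h}(s)\ne\varnothing\}.
\]
The triple $x$ is \emph{safe} if $a\in\cA_{\safe,h}(s)$, and the states in
$\cV_{\safe,h}$ are \emph{viable} at step $h$. The class $\Pi_\safe$ consists
of the policies that almost surely play only safe triples. The optimal safe
values are given by $V^\star_{H+1}:=0$ and
\begin{equation}
V_h^\star(s):=\max_{a\in\cA_{\safe,h}(s)}
\bigl\{r(s,a,h)+P_{(s,a,h)}V_{h+1}^\star\bigr\},
\qquad \max\varnothing:=0 .
\label{eq:bellman}
\end{equation}
Dynamic programming gives $V_1^\star(s_1)=\max_{\pi\in\Pi_\safe}V_1^\pi(s_1)$
under Assumption~\ref{ass:init} below. On viable states, \eqref{eq:bellman} is
the function fixed in \citet[Appendix~B.2]{zuo2026}. Its values elsewhere do
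not enter the theorem.

\paragraph{Performance metric}
In episode $k\in[K]$, the learner picks a policy $\pi^k$ from past data and
plays $x_1^k,\ldots,x_H^k$. Its regret is
$\cR(K):=\sum_{k=1}^K\bigl(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\bigr)$.

\begin{assumption}[Feasibility]
\label{ass:init}
The state $s_1$ is viable at step $1$.
\end{assumption}

\section{Variance and Identification Complexity}
\label{sec:complexity}

\paragraph{Variance under step-wise safety}
Along a trajectory, let $I_h:=\Ind\{x_1,\ldots,x_h\text{ are all safe}\}$,
with $I_0:=1$, and write $I_h^k$ in episode $k$. With
$v(x):=\sigma_R(x)^2+\Var(P_x,V^\star_{h+1})$, the two variance measures are
\[
\Var_\Sigma:=\sum_{k=1}^K\sum_{h=1}^H I_h^k\,v(x_h^k),
\qquad
\VarStar:=\max_{\pi\in\Pi_\safe}\E^\pi\sum_{h=1}^H
\bigl\{\sigma_R(x_h)^2+\Var(P_{x_h},V^\pi_{h+1})\bigr\}.
\]

\paragraph{Safety identification complexity}
For an unsafe triple $x$, define backward in $h$
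\begin{equation}
\kappa(x):=
\begin{cases}
(c(x)-\tau)^{-2}, & c(x)>\tau,\\[1mm]
\displaystyle\min_{y\in\supp P_x\setminus\cV_{\safe,h+1}}
\frac{\kappa_{h+1}(y)}{P_x(y)}, & c(x)\le\tau,
\end{cases}
\qquad
\kappa_h(s):=\sum_{a\notin\cA_{\safe,h}(s)}\kappa(s,a,h).
\label{eq:kappa}
\end{equation}
The complexity $\cC$ is the sum of $\kappa_h(s)$ over the pairs
$(s,h)\in\cS\times[H]$ that some policy in $\Pi_\safe$ reaches with positive
probability.

\section{Safe Variance-Adaptive Exploration}
\label{sec:algorithm}

Let $\delta\in(0,1)$ and $\iota:=\log(32S^2AHK/\delta)$, so that $\iota>3$.
Let $N^k(x)$ count the plays of $x$ before episode $k$, and put
$n^k(x):=\max\{N^k(x),1\}$. These plays give empirical means
$\widehat r^k(x)$ and $\widehat c^k(x)$, an empirical next-state law
$\widehat P_x^k$, and an empirical reward variance $\widehat\sigma_R^k(x)^2$,
all normalized by $n^k(x)$. Before the first play, the scalar estimates are
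zero and $\widehat P^k_x$ is any fixed distribution.

\paragraph{Safe-subgraph learning}
SVAE sets $\widehat\cV^k_{H+1}:=\cS$ and works backward in $h$. The triple $x$
is a \emph{candidate} in episode $k$ if
\begin{equation}
\widehat c^k(x)-\sqrt{2\iota/n^k(x)}\le\tau
\quad\text{and every successor of $x$ observed so far lies in }
\widehat\cV^k_{h+1}.
\label{eq:candidate}
\end{equation}
The set $\widehat\cV_h^k$ consists of the states that have a candidate at step
$h$.

\paragraph{Variance-adaptive planning}
Starting from $V^k_{H+1}:=0$, SVAE computes
\begin{align*}
b^k(x)&:=\bigl\{4\sigma(\widehat P^k_x,V^k_{h+1})+2\widehat\sigma_R^k(x)\bigr\}
\sqrt{\frac{\iota}{n^k(x)}}+\frac{\{16(H-h)+5\}\iota}{n^k(x)},\\
Q^k(x)&:=\min\bigl\{H-h+1,\ \widehat r^k(x)+\widehat P_x^kV^k_{h+1}+b^k(x)\bigr\}.
\end{align*}
The action $\pi_h^k(s)$ maximizes $Q^k(s,\cdot,h)$ over the candidates if
$s\in\widehat\cV_h^k$, and over $\cA$ if not. The attained maximum is
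$V_h^k(s)$. In particular, $0\le V_h^k\le H-h+1$.

\section{Learning Guarantee}
\label{sec:main}

Below, $\mathcal O$ hides universal constants, and $\widetilde{\mathcal O}$
also hides polylogarithmic factors in $S,A,H,K,1/\delta$.

\begin{theorem}[Regret bound; {\citealp[Theorem~2]{zuo2026}}]
\label{thm:regret}
Let Assumption~\ref{ass:init} hold, let $K\ge1$ and $\delta\in(0,1)$, and put
$\ell:=2+\log K$. With probability at least $1-\delta$, the regret of SVAE
satisfies
\begin{align*}
\cR(K)&\le\mathcal O\Bigl(
\sqrt{SAH\iota\ell\,\min\{\Var_\Sigma,K\VarStar\}}
+S\sqrt{AH^3\iota\ell\,\min\{K,\iota\cC\}}+S^2AH^2\iota\ell\Bigr)\\
&=\widetilde{\mathcal O}\Bigl(
\sqrt{SAH\min\{\Var_\Sigma,K\VarStar\}}
+S\sqrt{AH^3\min\{K,\cC\}}+S^2AH^2\Bigr).
\end{align*}
\end{theorem}

The proof is in Appendices~\ref{app:prelim} and~\ref{app:regret}.
Remark~\ref{rem:logs} removes $\ell$ from the first term, so nothing is lost
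even in the logarithmic factors of the original proof.

\paragraph{Proof overview}
The argument revolves around two expected totals. The first, $B$, sums the
positive Bellman residuals and bounds the regret. The second, $T$, counts the
steps from the first unsafe action onward. Induction along \eqref{eq:kappa}
gives $T\le H\min\{K,45\iota\cC\}$. Each residual is controlled by the local
variance and by the conditional variance of the process
\[
D_h=V_h^k(s_h)-I_{h-1}V_h^\star(s_h)\in[0,H].
\]
The downward drift of this process totals at most $B+T$, so its conditional
variances total at most $2H(B+T)$. The Cauchy--Schwarz inequality then leaves
one quadratic inequality for $B$. Table~\ref{tab:compare} lists what each step
replaces.

\begin{table}[ht]
\centering\small
\caption{The two proofs side by side. Lemma numbers in the middle column refer
to \citet{zuo2026}.}
\label{tab:compare}
\smallskip
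\begin{tabular}{@{}p{0.13\linewidth}p{0.46\linewidth}p{0.34\linewidth}@{}}
\toprule
Task & Original proof & This proof\\
\midrule
Martingales & Freedman's inequality with peeling (C.1), applied to each unsafe
triple and to five further sums & One Chernoff bound, applied to the counts and
to $\Var_\Sigma$\\[2pt]
Optimism & Imported monotonicity lemma (B.3) & Triangle inequality\\[2pt]
Identification & Witness trees, leaf counts, importance weights (C.2, C.3) &
Induction on the step\\[2pt]
Residuals & Two bounds and two sums (C.5) & One bound and one sum\\[2pt]
Variances & Two high-probability lemmas, applied to three processes
(C.8--C.10) & One inequality in expectation, applied twice\\[2pt]
Conclusion & Three self-bounding inequalities & One\\
\bottomrule
\end{tabular}
\end{table}

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Preliminaries}
\label{app:prelim}

This appendix fixes notation, collects every probabilistic estimate in one
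event, and proves optimism.

\subsection{Expected Totals and Safe Completion}

Let $\E_k$ be the expectation over episode $k$ given the earlier episodes. It
averages over the trajectories of $\pi^k$ while the estimates of episode $k$
stay frozen. An inequality that these estimates satisfy at every triple may
therefore be used inside $\E_k$. Define the occupancy, clipped inverse count,
and positive residual of a triple by
\[
\mu^k(x):=\E_k\Ind\{x_h^k=x\},\qquad
\eps^k(x):=\min\Bigl\{1,\frac{\iota}{n^k(x)}\Bigr\},\qquad
e^k(x):=\bigl[Q^k(x)-r(x)-P_xV^k_{h+1}\bigr]_+ .
\]
For quantities $f_h^k$ attached to the steps, write
$\langle f\rangle:=\sum_{k=1}^K\E_k\sum_{h=1}^Hf_h^k$, where a function of a
triple is evaluated at $x_h^k$. We use four totals:
\[
B:=\langle e\rangle,\qquad T:=\langle1-I\rangle,\qquad
W:=\langle Iv\rangle,\qquad L:=\langle\eps\rangle .
\]

A \emph{safe completion} $\bar\pi$ of a policy $\pi$ replaces each unsafe
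action of $\pi$ at a viable state by some safe action.
Assumption~\ref{ass:init} gives $\bar\pi\in\Pi_\safe$. The two policies can be
run so that they visit the same states until $\pi$ first takes an unsafe
action. That action is therefore taken at a pair $(s,h)$ counted in $\cC$, and
\begin{equation}
\E^\pi\sum_h I_h\,g(x_h)\le\E^{\bar\pi}\sum_h g(x_h)
\qquad\text{for every }g\ge0.
\label{eq:completion}
\end{equation}

\subsection{Confidence Event}

Take $n\ge2$ independent samples of a $[0,1]$-valued variable with mean
$\theta$ and variance $\sigma^2$. Let $\widehat\theta$ and $\widehat\sigma^2$
be their empirical mean and variance, normalized by $n$, and put
$\eps=\iota/n$. We use four classical bounds:
\begin{align*}
\Prob\bigl(|\widehat\theta-\theta|>\sqrt{2\eps}\bigr)&\le2e^{-\iota}
&&\text{\citep{hoeffding1963}},\\
\Prob\bigl(|\widehat\theta-\theta|>2\widehat\sigma\sqrt\eps+5\eps\bigr)&\le4e^{-\iota}
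&&\text{\citep[Theorem~4]{maurer2009}},\\
\Prob\bigl(\widehat\sigma>\sigma+2\sqrt\eps\bigr)&\le e^{-\iota}
&&\text{\citep[Theorem~10]{maurer2009}},\\
\Prob\bigl(|\widehat\theta^{1/2}-\theta^{1/2}|>\sqrt\eps\bigr)&\le2e^{-\iota}
&&\text{for Bernoulli samples \citep{okamoto1959}}.
\end{align*}
The middle two are simplified using $n-1\ge n/2$. The last is Chernoff's bound
combined with $\mathrm{kl}(u,\theta)\ge(\sqrt u-\sqrt\theta)^2$ for the binary
relative entropy.

When $k$ and $x$ are fixed, we drop them from the notation and abbreviate
\[
p:=P_x,\qquad q:=\widehat P_x^k,\qquad \eps:=\eps^k(x),\qquad
V:=V^k_{h+1},\qquad V^\star:=V^\star_{h+1}.
\]

\begin{lemma}[Confidence event]
\label{lem:event}
There is an event $\cE$ of probability at least $1-\delta$ on which the
following hold. For all $k$ and $x$ with $\eps<1$,
\begin{gather}
|\widehat c-c|\le\sqrt{2\eps},\qquad
\max_y\bigl|\sqrt{q(y)}-\sqrt{p(y)}\bigr|\le\sqrt\eps,\qquad
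\widehat\sigma_R\le\sigma_R+2\sqrt\eps,
\label{eq:conf}\\
|\widehat r-r|\le2\widehat\sigma_R\sqrt\eps+5\eps,\qquad
|(q-p)V^\star|\le2\sigma(q,V^\star)\sqrt\eps+5(H-h)\eps .
\label{eq:bernstein}
\end{gather}
For all $k$ and $x$, the observed successors of $x$ lie in $\supp P_x$, and
\begin{equation}
\eps^k(x)\Bigl(1+\sum_{j\le k}\mu^j(x)\Bigr)\le5\iota .
\label{eq:count}
\end{equation}
Finally, $W\le2\Var_\Sigma+H^3\iota$.
\end{lemma}

\begin{proof}
Draw $K$ independent observations of each triple in advance, and reveal one at
each play. If $\eps<1$, then $N^k(x)>3$ and $\eps=\iota/N^k(x)$. For each $x$
and each $2\le n\le K$, apply the bounds above to the first $n$ costs,
rewards, indicators of each next state, and next-state values of
$V^\star\in[0,H-h]$. This gives \eqref{eq:conf} and \eqref{eq:bernstein} with
failure probability at most $(11+2S)e^{-\iota}$ per pair $(x,n)$. The claim on
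supports holds almost surely.

Next let $Y_j\in[0,1]$ be determined by the first $j$ episodes. Since
$e^{-u}\le1-u/2$ on $[0,1]$, we have $\E_je^{-Y_j}\le e^{-\E_jY_j/2}$. Hence
$\exp\sum_{j\le k}(\E_jY_j/2-Y_j)$ has mean at most one. By Markov's
inequality,
\[
\sum_{j\le k}\E_jY_j\le2\sum_{j\le k}Y_j+2\iota
\]
except with probability $e^{-\iota}$. For each $(x,k)$, take
$Y_j=\Ind\{x_h^j=x\}$ to get
$1+\sum_{j\le k}\mu^j(x)\le2n^k(x)+3+2\iota\le5\max\{n^k(x),\iota\}$, which is
\eqref{eq:count}. Since $v\le H^2/4$, we may also take $k=K$ and
$Y_j=2H^{-3}\sum_hI_h^jv(x_h^j)$, which bounds $W$. The total failure
probability is at most $\{(12+2S)SAHK+1\}e^{-\iota}\le15\delta/32$.
\end{proof}

\emph{We work on $\cE$ from now on.} For every $x$ and $t>0$,
\eqref{eq:count} implies
\begin{equation}
\sum_k\mu^k(x)\Ind\{\eps^k(x)\ge t\}\le\frac{5\iota}t,
\qquad
L=\sum_{x}\sum_k\mu^k(x)\eps^k(x)\le5SAH\iota\ell .
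\label{eq:sums}
\end{equation}
For the first bound, apply \eqref{eq:count} at the last $k$ with
$\eps^k(x)\ge t$. For the second, use
$\sum_k\mu^k/(1+\sum_{j\le k}\mu^j)\le\int_1^{1+K}du/u\le\ell$ at each triple.

\subsection{Optimism}

\begin{lemma}[Optimism]
\label{lem:optimism}
In every episode $k$, each safe triple is a candidate, and
$V_h^k\ge V_h^\star$ on $\cS$ for all $h$.
\end{lemma}

\begin{proof}
We prove both claims by backward induction on $h$. Let $x$ be safe. It passes
the cost test in \eqref{eq:candidate}: use \eqref{eq:conf} if $\eps<1$, and
note that the radius exceeds one if $\eps=1$. Its observed successors are
viable, so they lie in $\widehat\cV^k_{h+1}$ by induction. Thus $x$ is a
candidate.

By \eqref{eq:bellman} and $V_h^k\ge0$, it remains to show that
$Q^k(x)\ge r+pV^\star$. The right side is at most $H-h+1$, so clipping is
harmless, and the bonus alone suffices when $\eps=1$. Let $\eps<1$. By
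induction, $z:=V-V^\star$ takes values in $[0,H-h]$, so
$\sigma(q,z)^2\le(H-h)\,qz$. The triangle inequality and the inequality of
arithmetic and geometric means give
\[
2\sigma(q,V^\star)\sqrt\eps
\le2\sigma(q,V)\sqrt\eps+2\sqrt{(H-h)\eps\,qz}
\le2\sigma(q,V)\sqrt\eps+qz+(H-h)\eps .
\]
Since $qV^\star+qz=qV$, \eqref{eq:bernstein} now yields
\[
r+pV^\star\le\widehat r+qV+2\{\sigma(q,V)+\widehat\sigma_R\}\sqrt\eps
+\{6(H-h)+5\}\eps\le\widehat r+qV+b.\qedhere
\]
\end{proof}

Optimism and telescoping along the trajectory of $\pi^k$ reduce the regret to
the residuals:
\begin{equation}
\cR(K)\le\sum_k\bigl(V_1^k(s_1)-V_1^{\pi^k}(s_1)\bigr)
=\sum_k\E_k\sum_h\bigl\{Q^k(x_h^k)-r(x_h^k)-P_{x_h^k}V^k_{h+1}\bigr\}\le B.
\label{eq:regret-B}
\end{equation}

\section{Regret Analysis}
\label{app:regret}

We bound $T$, then a single residual, and then the variances that appear in
the residual bound. The last subsection solves for $B$.

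\subsection{Safety Identification}

An induction on realized counts would need a concentration step at each of up
to $H$ layers, and the losses would compound. Occupancies pass from one layer
to the next exactly.

\begin{lemma}[Unsafe steps]
\label{lem:ident}
We have $T\le H\min\{K,45\iota\cC\}$.
\end{lemma}

\begin{proof}
If $A=1$, the only policy is safe and $T=0$. Let $A\ge2$, and put
\[
m^k(x):=\mu^k(x)\Ind\{x\text{ is a candidate in episode }k\},
\qquad m(x):=\sum_km^k(x).
\]
We show by backward induction on $h$ that every unsafe $x$ satisfies
\begin{equation}
m(x)\le5\iota\,\{9\kappa(x)-1\}.
\label{eq:induction}
\end{equation}

\emph{Case $c(x)>\tau$.} If $x$ is a candidate, then either $\eps=1$, or
$c-\tau\le2\sqrt{2\eps}$ by \eqref{eq:candidate} and \eqref{eq:conf}. Since
$\kappa(x)\ge1$, both cases give $\eps\ge1/(8\kappa(x))$. By \eqref{eq:sums},
$m(x)\le40\iota\kappa(x)\le5\iota\{9\kappa(x)-1\}$. This covers every unsafe
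triple at step $H$.

\emph{Case $c(x)\le\tau$.} Let $y$ attain the minimum in \eqref{eq:kappa}. As
long as $y$ has not been observed after $x$, either $\eps=1$ or $q(y)=0$, so
$\eps\ge p(y)$ by \eqref{eq:conf}. By \eqref{eq:sums}, these episodes
contribute at most $5\iota/p(y)$ to $m(x)$. In any later episode in which $x$
is a candidate, \eqref{eq:candidate} forces $y\in\widehat\cV^k_{h+1}$, so
$\pi^k$ selects a candidate at $y$. In all later episodes, therefore,
\[
p(y)\,m^k(x)\le\sum_{a'\in\cA}m^k(y,a',h+1).
\]
All $A\ge2$ actions at $y$ are unsafe, so the induction hypothesis gives
\[
p(y)\,m(x)\le5\iota+5\iota\{9\kappa_{h+1}(y)-A\}
\le5\iota\{9\kappa_{h+1}(y)-1\}.
\]
Dividing by $p(y)\le1$ proves \eqref{eq:induction}.

The first unsafe action of an episode is taken at a pair $(s,h)$ counted in
$\cC$. This state is viable, so it has a candidate by
Lemma~\ref{lem:optimism}, and the action taken is a candidate. Summing
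\eqref{eq:induction} over the unsafe triples at these pairs gives
$\sum_k\E_k(1-I_H^k)\le45\iota\cC$. The sum is also at most $K$, and
$1-I_h^k\le1-I_H^k$ for each $h$.
\end{proof}

\subsection{Bellman Residual Bound}

The next bound holds at every triple, safe or not. The parameter $i$ switches
the reference $V^\star$ on or off.

\begin{lemma}[Residual bound]
\label{lem:residual}
For all $k$, all $x$, and $i\in\{0,1\}$,
\[
e^k(x)\le10\sqrt{\eps\,\bigl\{\sigma_R^2+i\,\Var(p,V^\star)
+S\,\Var(p,V-iV^\star)\bigr\}}+40SH\eps .
\]
\end{lemma}

\begin{proof}
Since $e^k(x)\le H$, we may assume $\eps<1$. Put $d:=\sqrt q-\sqrt p$, with
operations on vectors taken coordinatewise. Then $\|d\|_2^2\le S\eps$ by
\eqref{eq:conf}, and $q-p=2d\sqrt p+d^2$. For any $g:\cS\to[0,H]$, the
centered function $\bar g:=g-pg$ satisfies $|\bar g|\le H$ and
$\|\sqrt p\,\bar g\|_2=\sigma(p,g)$. Hence
\begin{equation}
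\begin{aligned}
\sigma(q,g)&\le\|\sqrt q\,\bar g\|_2\le\sigma(p,g)+H\sqrt{S\eps},\\
(q-p)g&=\sum_y\bigl(2d(y)\sqrt{p(y)}+d(y)^2\bigr)\bar g(y)
\le2\sqrt{S\eps}\,\sigma(p,g)+SH\eps .
\end{aligned}
\label{eq:hellinger}
\end{equation}
Write $V=iV^\star+z$, where $z$ takes values in $[0,H]$ by
Lemma~\ref{lem:optimism}. Then
\begin{align*}
Q^k(x)-r-pV
&\le b+(\widehat r-r)+i(q-p)V^\star+(q-p)z\\
&\le\sqrt\eps\,\bigl\{4\widehat\sigma_R+6i\,\sigma(q,V^\star)
+4\sigma(q,z)\bigr\}+(q-p)z+21H\eps\\
&\le\sqrt\eps\,\bigl\{4\sigma_R+6i\,\sigma(p,V^\star)
+6\sqrt S\,\sigma(p,z)\bigr\}+40SH\eps .
\end{align*}
The second line uses \eqref{eq:bernstein} and the triangle inequality in the
bonus. The third uses \eqref{eq:conf} and \eqref{eq:hellinger}. The
Cauchy--Schwarz inequality finishes the proof, as $4^2+6^2+6^2\le10^2$.
\end{proof}

\subsection{Variance Bounds}

We will take $i=I_h^k$ in Lemma~\ref{lem:residual}. This requires bounds on
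$W$ and on the total of
\[
w_h^k:=\Var\bigl(P_{x_h^k},\,V^k_{h+1}-I_h^kV^\star_{h+1}\bigr).
\]
Both come from the following standard inequality.

\begin{lemma}[Variance from drift]
\label{lem:square}
Let $D_1,\ldots,D_{H+1}\in[0,H]$ be adapted to a filtration $(\cF_h)$, with
$D_{H+1}=0$, and put $\bar D_h:=\E[D_{h+1}\mid\cF_h]$. Then
\[
\E\sum_{h=1}^H\Var(D_{h+1}\mid\cF_h)\le2H\,\E\sum_{h=1}^H[D_h-\bar D_h]_+ .
\]
\end{lemma}

\begin{proof}
The left side equals
$\E\sum_h(D_{h+1}^2-\bar D_h^2)\le\E\sum_h(D_h^2-\bar D_h^2)$, and
$D_h^2-\bar D_h^2\le2H[D_h-\bar D_h]_+$.
\end{proof}

\begin{lemma}[Variance totals]
\label{lem:two}
We have $\langle w\rangle\le2H(B+T)$ and $W\le2K\VarStar+4H(B+T)$.
\end{lemma}

\begin{proof}
Fix $k$ and the earlier episodes, and write $\pi=\pi^k$. Let $\cF_h$ be
generated by $s_1,\ldots,s_h$. Policies are deterministic, so $x_h$ and $I_h$
are $\cF_h$-measurable.

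\emph{First bound.} Along the trajectory of $\pi$, set
$D_h:=V_h^k(s_h)-I_{h-1}V_h^\star(s_h)$. Lemma~\ref{lem:optimism} gives
$D_h\in[0,H]$, and $\Var(D_{h+1}\mid\cF_h)=w_h^k$. Moreover,
\[
I_{h-1}V_h^\star(s_h)\ge I_h\bigl\{r(x_h)+P_{x_h}V^\star_{h+1}\bigr\},
\]
by \eqref{eq:bellman} if $I_h=1$, and trivially if $I_h=0$. Therefore
\[
D_h-\bar D_h\le V_h^k(s_h)-P_{x_h}V^k_{h+1}-I_hr(x_h)\le e^k(x_h)+1-I_h .
\]
Apply Lemma~\ref{lem:square} and sum over $k$.

\emph{Second bound.} Along the trajectory of a safe completion $\bar\pi$, set
$D_h:=V_h^\star(s_h)-V_h^{\bar\pi}(s_h)$. By \eqref{eq:bellman}, the drifts
$D_h-\bar D_h=V_h^\star(s_h)-r(x_h)-P_{x_h}V^\star_{h+1}$ are nonnegative.
Hence $D_h\in[0,H]$, and the drifts have expected sum $D_1$. Use
\eqref{eq:completion}, the inequality
$\Var(p,f+g)\le2\Var(p,f)+2\Var(p,g)$, and Lemma~\ref{lem:square} to get
\[
\E^\pi\sum_hI_hv(x_h)\le\E^{\bar\pi}\sum_hv(x_h)
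\le2\VarStar+2\E^{\bar\pi}\sum_h\Var(D_{h+1}\mid\cF_h)
\le2\VarStar+4HD_1 .
\]
Taking $g=r\le1$ in \eqref{eq:completion} shows that
$V_1^\pi(s_1)\le V_1^{\bar\pi}(s_1)+\E^\pi\sum_h(1-I_h)$, so
\[
D_1\le V_1^\star(s_1)-V_1^\pi(s_1)+\E^\pi\sum_h(1-I_h).
\]
Summed over $k$, the right side is $\cR(K)+T$, which is at most $B+T$ by
\eqref{eq:regret-B}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Apply Lemma~\ref{lem:residual} at $x_h^k$ with $i=I_h^k$. Since
$\sigma_R\le1$, every step satisfies
\begin{equation}
e\le10\sqrt{\eps\,\{Iv+(1-I)+Sw\}}+40SH\eps .
\label{eq:step}
\end{equation}
The Cauchy--Schwarz inequality for $\langle\cdot\rangle$ gives
$B\le10\sqrt{L\,(W+T+S\langle w\rangle)}+40SHL$. Put
$M:=\min\{\Var_\Sigma,K\VarStar\}$. Lemmas~\ref{lem:event} and~\ref{lem:two}
give $W\le2M+H^3\iota+4H(B+T)$ and $\langle w\rangle\le2H(B+T)$. Thus
\[
B\le10\sqrt{L\,\{2M+H^3\iota+7SH(B+T)\}}+40SHL .
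\]
Because $10\sqrt{7SHLB}\le B/2+350SHL$, we conclude from \eqref{eq:regret-B}
that
\[
\cR(K)\le B\le20\sqrt{L\,(2M+H^3\iota+7SHT)}+780SHL .
\]
Insert $L\le5SAH\iota\ell$ from \eqref{eq:sums} and
$T\le H\min\{K,45\iota\cC\}$ from Lemma~\ref{lem:ident}. The term
$\sqrt{LH^3\iota}$ is $\mathcal O(S^2AH^2\iota\ell)$, and the other three
terms are those of the theorem. All of this holds on $\cE$, which has
probability at least $1-\delta$.
\end{proof}

\begin{remark}[Logarithmic factors]
\label{rem:logs}
To remove $\ell$ from the first term, split $10I\sqrt{\eps v}$ off
\eqref{eq:step} and sum it triple by triple. Let $\nu^k(x)\le\mu^k(x)$ be the
probability that $\pi^k$ plays $x$ with $I_h=1$. By \eqref{eq:count} and
comparison with $\int du/\sqrt u$, we have
$\sum_k\nu^k(x)\sqrt{\eps^k(x)}\le2\sqrt{5\iota\sum_k\nu^k(x)}$. Multiplying
by $\sqrt{v(x)}$ and applying Cauchy--Schwarz over the $SAH$ triples gives
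$\langle I\sqrt{\eps v}\rangle\le2\sqrt{5SAH\iota W}$. The rest of the proof
is unchanged, and the first term becomes $\mathcal O(\sqrt{SAH\iota M})$. Up to
a universal constant, each of the three terms is then at most its counterpart
in the explicit bound of \citet[Appendix~C.6]{zuo2026}.
\end{remark}

\end{document}
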